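# Information Freshness in Arbitrary Cache Networks: The Gain of Independent Multipath Updating over Time-Shared Poisson Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a source which updates $d$ users through an arbitrary directed network of caches. Files change as Poisson processes, transmissions are instantaneous, and the average update rates obey linear budgets. On a tree with Poisson updates, the binary freshness of a user is a product over links. We determine how much is lost by using only such trees, with time sharing allowed. The comparison is with all policies that time share among schedules whose links follow stationary ergodic update processes, independent of each other and of the source. We show that the worst-case ratio between the two optimal values of total freshness is
$$\ln\ln d+\ln\ln\ln d+O(1).$$
The upper bound holds for all users simultaneously, and does not depend on the size or depth of the network. Moreover, trees retain a fraction $1-\epsilon$ of every user's freshness if the budgets are multiplied by $\ln\log_2(2d)+\ln(1/\epsilon)+41$. The lower bound uses only Poisson updates and one budget per node. Finally, we show that the corresponding ratio for the total version age is $\frac12\ln d+O(1)$.

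## I. Introduction

Maps, prices and sensor readings often reach their users through several layers of caches, and each stored copy becomes outdated when the original changes. The binary freshness metric [2] is the fraction of time during which a copy agrees with the source. Bastopcu and Ulukus [1] showed that, along a line of caches with Poisson updates, this metric is a product with one factor per link. Their rate allocation methods are built on this formula. They named users with access to several caches, and arbitrarily connected networks, as future directions.

In an arbitrary network, a user can take the first fresh copy that arrives over many overlapping routes, and the product formula fails. A designer can restore it by distributing each file over a tree. In this work, we ask how much freshness this restriction can cost when both designs have the same links and the same budgets.

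The closest earlier works are [1], [3], [4]. Reference [3] considers one user behind parallel two-hop routes. It gives a policy that keeps most files on single routes, with an additive optimality gap that is independent of the number of files. Reference [4] evaluates binary freshness in an arbitrary Poisson network by a recursion over subsets of nodes, following the version age analysis in [5]. Reference [6] identifies age in Poisson networks with a first-passage time, and [7], [8] study renewal updates on specific topologies. To our knowledge, no earlier work bounds the loss of trees for many users on general networks. The analogous question for throughput is the advantage of network coding over tree packing [10]. In directed networks, that advantage can be of order $\sqrt d$, even for average throughput [11].

In this paper, we find the worst-case gain of independent multipath updating over time-shared Poisson trees, up to an additive constant. For binary freshness, it is $\ln\ln d+\ln\ln\ln d+O(1)$. Thus, trees are not optimal within any constant factor, but the loss grows extremely slowly. For total version age, the gain is $\frac12\ln d+O(1)$.

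For the upper bound, we sample the tree along which one version actually spreads, and assign new rates to its links. A direct assignment loses a factor logarithmic in the depth. The main step is to remove the depth by showing that, apart from a few links on each route, the traffic a link could attract by becoming faster can be charged to an earlier link. For the lower bound, we construct a network in which the same relays serve users on many different time scales.

We use the first-passage representation of [6] and the heavy and light links of [12]. Our quadratic delay estimates are in the spirit of the resistance bound in [9], and square-root rate allocations for caches appear in [13].

## II. System Model, Freshness Metrics and Problem Formulation

We consider a finite directed graph with a source and $d$ users. All other nodes are caches, and users may also relay. There are $n$ files, and file $i$ changes at the source as a Poisson process with rate $\lambda_i>0$. When a link carries an update for a file, its head instantly receives the copy held by its tail and keeps the newer version.

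A *schedule* for a file assigns to each link $\ell$ a stationary ergodic simple point process of update times, with finite rate $x_\ell\ge0$. These processes are independent of each other and of the source. Examples are Poisson updates, stationary renewal updates, and periodic updates with independent uniform phases. In steady state, $F_k$ denotes the probability that user $k$ holds the current version. The version age $\Delta_k$ is the expected number of versions by which it lags.

A *Poisson tree* is a schedule with Poisson updates in which the links of positive rate form a tree directed away from the source. The tree may omit users, and may be empty. If it reaches user $k$ along the path $\gamma_k$, then for a file with change rate $\lambda$,
$$F_k=\prod_{\ell\in\gamma_k}\frac{x_\ell}{x_\ell+\lambda},\qquad \Delta_k=\sum_{\ell\in\gamma_k}\frac{\lambda}{x_\ell}.\tag{1}$$
The first expression is the formula of [1]. Both also follow from Lemma 1 below.

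A *policy* assigns to each file a finite mixture of schedules, which represents time sharing over long periods. Its rates $\bar x_{i\ell}$, freshness values $F_{ik}$ and ages $\Delta_{ik}$ are the averages over the mixture. A *tree policy* uses only Poisson trees. Given weights $\mu_{ik}\ge0$, our problem is
$$\max\ \sum_{i=1}^n\sum_{k=1}^d\mu_{ik}F_{ik}\qquad\text{s.t.}\qquad\sum_{i,\ell}a_{ri\ell}\,\bar x_{i\ell}\le C_r,\quad r=1,\dots,K,\tag{2}$$
where $a_{ri\ell},C_r\ge0$. The constraints in [1] are *node budgets*, which limit the total incoming rate of each node.

Let $F^*$ and $F^*_{\rm tree}$ be the suprema in (2) over all policies and over tree policies. Let $\Delta^*$ and $\Delta^*_{\rm tree}$ be the corresponding infima of $\sum_{i,k}\Delta_{ik}$ under the same constraints. We define three multipath gains:

- $\Gamma_F(d)$ is the supremum of $F^*/F^*_{\rm tree}$ over systems with $d$ users and $F^*>0$.
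- $\Gamma_F^{\rm depth}(m)$ is the same supremum over systems with any number of users and depth at most $m$. The depth is the largest number of links in a simple path from the source.
- $\Gamma_\Delta(d)$ is the supremum of $\Delta^*_{\rm tree}/\Delta^*$ over systems with $d$ users and $0<\Delta^*<\infty$.

**Theorem 1.** *As $d\to\infty$ and $m\to\infty$,*
$$\Gamma_F(d)=\ln\ln d+\ln\ln\ln d+O(1),\tag{3}$$
$$\Gamma_F^{\rm depth}(m)=\ln m+\ln\ln m+O(1),\tag{4}$$
$$\Gamma_\Delta(d)=\tfrac12\ln d+O(1).\tag{5}$$
*The lower bounds already hold for acyclic networks with one file, unit weights and node budgets, with a single Poisson schedule as the multipath policy.*

We note two facts about time sharing. First, the mean of an integrable random vector lies in the convex hull of its range. Thus, a random Poisson tree with finite mean rates can be replaced by a finite mixture with the same mean rates and freshness values, and with the same mean ages when these are finite.

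Second, few files need time sharing. Given the trees used by a tree policy, optimizing their mixing weights in (2) is a linear program with $n$ equalities and $K$ inequalities. An optimal vertex has at most $n+K$ positive weights, so all but $K$ files use one fixed tree. Dropping the remaining files costs at most $K\max_i\sum_k\mu_{ik}$ in total freshness.

In the next section, we express both metrics through random shortest paths.

## III. Average Freshness Analysis for an Arbitrary Network

We fix one file and one schedule, and rescale time so that $\lambda=1$. We delete the links with zero rate and the nodes that are then unreachable. Deleted users have zero freshness and infinite age. The following lemma extends the representation in [6] to our schedules, by the same exploration argument.

**Lemma 1.** *There are independent link lengths $\tau_\ell>0$, where $\tau_\ell$ has a nonincreasing density bounded by $x_\ell$, such that the distance $T_k$ from the source to user $k$ satisfies*
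$$F_k=\mathbb E[e^{-T_k}],\qquad \Delta_k=\mathbb E[T_k].$$
*For Poisson updates, $\tau_\ell$ is exponential with rate $x_\ell$.*

**Proof:** By the Palm–Khinchin formula [14], the wait from a fixed time until the next update on $\ell$ has density $x_\ell\,\mathbb P^0[\text{inter-update time}>t]$, where $\mathbb P^0$ is the Palm distribution. This density has the stated properties.

Fix a time $t_0$. Let $t_0+T_v$ be the first time at which node $v$ receives a copy that left the source after $t_0$, with $T_v=0$ at the source. For a link $\ell$ leaving $v$, let $\tau_\ell$ be the wait from $t_0+T_v$ until its next update. The $T_v$ are then the shortest path distances for these lengths.

Reveal the nodes in increasing order of $T_v$. When $v$ is reached, only the processes on links leaving earlier nodes have been examined. By independence and stationarity, the lengths of the links leaving $v$ are conditionally independent and have the laws above. Hence, all lengths are independent with these laws.

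User $k$ is fresh at time $0$ exactly when the distance for $t_0=-A$ is at most $A$, where $A$ is the time since the last change. As $A$ is an independent unit-rate exponential variable, $F_k=\mathbb E[e^{-T_k}]$. A change at time $-t$ contributes to the version age with probability $\mathbb P[T_k>t]$. Integrating over $t$ gives $\Delta_k=\mathbb E[T_k]$. ∎

Almost surely, each user has a unique shortest path $\gamma_k$, and these paths form a tree $\mathcal T$. This remains true if one length is divided by a fixed constant or set to zero, so we ignore ties. We write $\mathbb P_\ell$ and $\mathbb E_\ell$ for probability and expectation over $\tau_\ell$, with all other lengths fixed.

**Lemma 2.** *(a) For every event $A$, we have $\mathbb P_\ell[A]^2\le2x_\ell\,\mathbb E_\ell[\tau_\ell\mathbf 1_A]$.*

*(b) Let $\tau'$ be obtained from $\tau$ by dividing $\tau_\ell$ by $c\ge1$. For every function $\Phi\ge0$, we have $\mathbb E[\Phi(\tau')]\le c\,\mathbb E[\Phi(\tau)]$.*

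**Proof:** The density $f$ of $\tau_\ell$ is at most $x_\ell$. Thus,
$$\mathbb E_\ell[\tau_\ell\mathbf 1_A]=\int_0^\infty\mathbb P_\ell[A,\ \tau_\ell>t]\,dt\ge\int_0^\infty(\mathbb P_\ell[A]-x_\ell t)^+dt=\frac{\mathbb P_\ell[A]^2}{2x_\ell}.$$
For (b), the density of $\tau_\ell/c$ is $cf(ct)\le cf(t)$. ∎

In the following lemma, we obtain a first tree policy, whose guarantee depends on the depth.

**Lemma 3.** *If the depth is at most $m$, then for every $B>0$ there is a mixture of Poisson trees with mean rates at most $Bx_\ell$ and freshness at least $(1-e^{-B})^mF_k$ at every user.*

**Proof:** Define $\delta$ by $e^{-\delta}=1-e^{-B}$. Give each $\ell\in\mathcal T$ the rate $X_\ell=1/(e^{\tau_\ell+\delta}-1)$, and give all other links rate zero. Then,
$$\mathbb E[X_\ell]\le x_\ell\int_\delta^\infty\frac{dt}{e^t-1}=-x_\ell\ln(1-e^{-\delta})=Bx_\ell.$$
Since $X_\ell/(X_\ell+1)=e^{-\tau_\ell-\delta}$, user $k$ has freshness at least $e^{-T_k-m\delta}$ by (1). The claim follows from Lemma 1. ∎

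For large $m$, we take $B=\ln(m\ln m)$, use this mixture for a fraction $1/B$ of the time, and stay idle otherwise. Doing so for every schedule of a policy preserves the constraints in (2). Since $(1-e^{-B})^m\ge1-1/\ln m$, this proves the upper bound in (4).

In the next section, we replace the dependence on depth with a dependence on the number of users.

## IV. Tree Policies for a System with Multiple Users

**Theorem 2.** *Consider any schedule for $d$ users, with rates $x_\ell$ and freshness values $F_k$. For $0<\epsilon<1$, let*
$$B=\ln\log_2(2d)+\ln(1/\epsilon)+41.$$
*There is a mixture of Poisson trees with mean rate at most $Bx_\ell$ on every link and freshness at least $(1-\epsilon)F_k$ at every user.*

We first work with a weighted sum. Fix $w_k\ge0$ with $\sum_kw_kF_k=1$. Only users with $w_kF_k>0$ are included in $\mathcal T$ and in the sums below. Define
$$Z_k=w_ke^{-T_k},\qquad Z=\sum_kZ_k,\qquad W_\ell=\sum_{k:\,\ell\in\gamma_k}Z_k.$$
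Thus, $\mathbb E[Z]=1$, and $W_\ell$ is the weighted freshness carried by $\ell$. Let $W_\ell(t)$ be the value of $W_\ell$ when $\tau_\ell$ is replaced by $t$ and all shortest paths are recomputed. In particular, $W_\ell(0)$ does not depend on $\tau_\ell$. An *ancestor* of $\ell\in\mathcal T$ is a link that precedes it on the tree path from the source.

**Lemma 4.** *Let $\ell\in\mathcal T$.*

*(a) If $\tau_\ell$ is decreased, then $\ell$ stays in the tree with the same ancestors, and $W_\ell$ does not decrease. For every ancestor $g$, the difference $W_g-W_\ell$ does not increase.*

*(b) If $g$ is an ancestor of $\ell$ and $\tau_\ell\le\tau_g/2$, then $W_\ell(0)\le W_g(\tau_g/2)$.*

**Proof:** (a) A simple path to the tail of $\ell$ does not contain $\ell$, so the shortest such path is unchanged. Users whose paths contain $\ell$ keep their paths, and their $Z_k$ increase. Every other user either switches to a path through $\ell$, or keeps both its path and its $Z_k$. Finally, $W_g-W_\ell$ is the sum of $Z_k$ over the users whose paths contain $g$ but not $\ell$.

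(b) Suppose that, when $\tau_\ell$ is set to zero, the shortest path $\gamma$ to user $k$ contains $\ell$ and has length $b$. Then $b<T_k$, and $g\in\gamma$ by (a). Now, restore $\tau_\ell$ and halve $\tau_g$. The length of $\gamma$ becomes $b+\tau_\ell-\tau_g/2\le b$, while every path avoiding $g$ has length at least $T_k>b$. Hence, user $k$ contributes at least $w_ke^{-b}$ to $W_g(\tau_g/2)$. Summing over these users proves (b). ∎

Next, we classify the links of $\mathcal T$. Let
$$\delta=\frac{\epsilon}{4\log_2(2d)}.$$
A link is *long* if $\tau_\ell>\delta$, and *short* otherwise. A short link has *class* $j\ge0$ if $\delta2^{-j-1}<\tau_\ell\le\delta2^{-j}$. It is *regular* if it has an ancestor of the same class, and the nearest such ancestor $g$ satisfies $W_\ell>W_g/2$. The remaining short links are *irregular*. We define the finite quantity
$$\sigma=\mathbb E\Big[\sum_{\ell\text{ short}}\tau_\ell W_\ell\Big].$$

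In the following lemma, we show that, on average, regular links would not attract much more weight if they became instantaneous.

**Lemma 5.** *We have*
$$\mathbb E\Big[\sum_{\ell\text{ regular}}\tau_\ell\,W_\ell(0)^{1/3}W_\ell^{2/3}\Big]\le16.3\,\sigma.$$

**Proof:** For a regular link $\ell$ of class $j$, let $M_\ell$ be one plus the number of links of class $j+2$ between $\ell$ and its nearest ancestor of class $j$.

On a path $\gamma_k$, a link of class $j+2$ can be counted only by the first link of class $j$ that follows it. That link is at most eight times as long. Thus,
$$\sum_{\ell\in\gamma_k,\text{ regular}}\tau_\ell M_\ell\le9\sum_{\ell\in\gamma_k,\text{ short}}\tau_\ell.$$
Multiplying by $Z_k$, summing over $k$ and taking expectations gives
$$\mathbb E\Big[\sum_{\ell\text{ regular}}\tau_\ell W_\ell M_\ell\Big]\le9\sigma.\tag{6}$$

For $j\ge0$, call a tree link $\ell$ of class $j+2$ *anchored at $g$* if $g$ is its nearest ancestor of class $j$ and $W_\ell>W_g/2$. In this case, let $M'_\ell$ be one plus the number of links of class $j+2$ strictly between $g$ and $\ell$, and put
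$$\Phi_\ell(\tau)=\tau_\ell W_\ell(0)/(M'_\ell)^2.$$
If $\ell$ is not anchored, put $\Phi_\ell(\tau)=0$.

The links anchored at a given $g$ lie on one path. Indeed, two links, neither an ancestor of the other, serve disjoint sets of users, so they cannot both carry more than half of $W_g$. These links also have the same class, and so their values $M'_\ell$ are distinct positive integers. Each of them satisfies $\tau_\ell\le\tau_g/2$. By Lemma 4(b),
$$\sum_\ell\Phi_\ell(\tau)\le\frac{\pi^2}{6}\sum_g\frac{\tau_g}{2}\,W_g(\tau_g/2)\,\mathbf 1\{\tau_g\le\delta\}.$$
Applying Lemma 2(b) with $c=2$ to each term, we obtain
$$\sum_\ell\mathbb E[\Phi_\ell(\tau)]\le\frac{\pi^2}{3}\sigma.\tag{7}$$

Now, let $\ell$ be regular of class $j$, with nearest class $j$ ancestor $g$. Let $\tau'$ be obtained by dividing $\tau_\ell$ by $4$. By Lemma 4(a), the ancestors of $\ell$ are unchanged, and the inequality $W_\ell>W_g-W_\ell$ is preserved. Hence, under $\tau'$, the link $\ell$ is anchored at $g$, and $M'_\ell$ equals the original $M_\ell$. Therefore,
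$$\mathbf 1\{\ell\text{ regular}\}\,\tau_\ell W_\ell(0)/M_\ell^2\le4\Phi_\ell(\tau').$$
Lemma 2(b) with $c=4$, together with (7), gives
$$\mathbb E\Big[\sum_{\ell\text{ regular}}\frac{\tau_\ell W_\ell(0)}{M_\ell^2}\Big]\le\frac{16\pi^2}{3}\sigma\le53\sigma.\tag{8}$$

Finally, $W_\ell(0)^{1/3}W_\ell^{2/3}=(W_\ell(0)/M_\ell^2)^{1/3}(W_\ell M_\ell)^{2/3}$. Hölder's inequality with (6) and (8) gives the bound $53^{1/3}9^{2/3}\sigma\le16.3\sigma$. ∎

**Proof of Theorem 2:** Let $R_\ell=\sqrt{W_\ell}\,\mathbf 1\{\ell\text{ regular}\}$. We give rate zero to links outside $\mathcal T$. On $\mathcal T$, we choose
$$X_\ell=\begin{cases}1/(e^{\tau_\ell}-1),&\ell\text{ long},\\ 1/\sqrt{\delta\tau_\ell},&\ell\text{ irregular},\\ 37x_\ell R_\ell/\mathbb E_\ell[R_\ell],&\ell\text{ regular}.\end{cases}$$
The last denominator is almost surely positive when $\ell$ is regular.

*Mean rates.* Using the density bound and $1-e^{-\delta}\ge\delta e^{-\delta}$, we have
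$$\frac{\mathbb E[X_\ell]}{x_\ell}\le\int_\delta^\infty\frac{dt}{e^t-1}+\int_0^\delta\frac{dt}{\sqrt{\delta t}}+37\le\ln\frac1\delta+\delta+39\le B.$$

*Irregular links.* Along $\gamma_k$, the weights $W_\ell$ are nonincreasing and lie between $Z_k$ and $Z$. Within a class, every irregular link after the first has at most half the weight of the previous link of that class. Thus, each class has at most $1+\log_2(Z/Z_k)$ irregular links on $\gamma_k$. In class $j$, each of them has $1/X_\ell\le\delta2^{-j/2}$. Since $\sum_j2^{-j/2}<4$,
$$\mathbb E\Big[\sum_{\ell\text{ irregular}}\frac{W_\ell}{X_\ell}\Big]\le4\delta\,\mathbb E\Big[\sum_kZ_k\Big(1+\log_2\frac Z{Z_k}\Big)\Big]\le4\delta\log_2(2d)=\epsilon.\tag{9}$$
Here, we used that the distribution $(Z_k/Z)_k$ has entropy at most $\log_2d$.

*Regular links.* Put $Y=R_\ell/\sqrt{W_\ell(0)}$, with $Y=0$ if $W_\ell(0)=0$. By Lemma 4(a), $0\le Y\le1$. The Cauchy–Schwarz inequality and Lemma 2(a) give
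$$\begin{aligned}\mathbb E_\ell[Y]^2&\le\int_0^1y^{-1/3}dy\int_0^1y^{1/3}\,\mathbb P_\ell[Y>y]^2dy\\&\le3x_\ell\int_0^1y^{1/3}\,\mathbb E_\ell[\tau_\ell\mathbf 1\{Y>y\}]\,dy=\tfrac94x_\ell\,\mathbb E_\ell[\tau_\ell Y^{4/3}].\end{aligned}$$
We multiply by $W_\ell(0)$ and use Lemma 5 to get
$$\mathbb E\Big[\sum_{\ell\text{ regular}}\frac{W_\ell}{X_\ell}\Big]=\sum_\ell\frac{\mathbb E\big[\mathbb E_\ell[R_\ell]^2\big]}{37x_\ell}\le\frac{9\cdot16.3}{4\cdot37}\,\sigma\le\sigma.\tag{10}$$

*Weighted freshness.* Let $D_k=\sum_{\ell\in\gamma_k,\text{ short}}(1/X_\ell-\tau_\ell)$. By (9) and (10), we have $\mathbb E[\sum_kZ_kD_k]\le\epsilon$. In (1), a long link contributes the factor $e^{-\tau_\ell}$, and a short link contributes at least $e^{-1/X_\ell}$. Thus, the freshness of user $k$ on the tree satisfies $F_k(X)\ge e^{-T_k-D_k}$. Since $\mathbb E[Z]=1$, Jensen's inequality gives
$$\sum_kw_k\mathbb E[F_k(X)]\ge\mathbb E\Big[\sum_kZ_ke^{-D_k}\Big]\ge e^{-\epsilon}=e^{-\epsilon}\sum_kw_kF_k.\tag{11}$$

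*Individual users.* Consider the users with $F_k>0$. Let $\mathcal R$ be the set of vectors that are dominated by the freshness vector of some tree mixture with mean rates at most $Bx_\ell$. This set is convex and downward closed. If $e^{-\epsilon}(F_k)_k$ were outside its closure, a strictly separating hyperplane would have a nonnegative normal $w$, which contradicts (11). Since $1-\epsilon<e^{-\epsilon}$, we conclude that $(1-\epsilon)(F_k)_k\in\mathcal R$. ∎

Using this mixture for a fraction $1/B$ of the time gives every user at least $(1-\epsilon)F_k/B$ within the original rates. We apply this to every schedule of a policy, with $\epsilon=1/\ln\ln d$. This proves the upper bound in (3).

In the next section, we show that both growing terms of this bound are necessary.

## V. Freshness Analysis for a Worst-Case Network

Let $N$ be a large power of two, and let $L=\ln N$. All constants in this section are absolute. Our building block is a set of $N$ relays, with receivers attached to subsets of very different sizes. With multiple paths, a receiver benefits from the sum of the rates of its relays. On a tree, it benefits only from the largest rate.

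We define a random nonempty set $S\subseteq\{1,\dots,N\}$ as follows. Draw $U$ uniformly from $(0,1)$, and let $J$ be the smallest power of two that is at least $\min\{N,U^{-3/2}\}$. Divide the relays into $J$ equal consecutive blocks. Select one block uniformly, and select each other block independently with probability $U$. The set $S$ is the union of the selected blocks. Using blocks keeps the entropy of $S$ bounded, which will keep the number of users small.

**Lemma 6.** *(a) We have $\mathbb E[1/|S|]\le(L+1)/N$.*

*(b) For every set $A$ of relays and every $0<\theta\le1$,*
$$\mathbb P[S\cap A=\emptyset]+\theta^2|A|\ge2\theta-9\theta^{3/2}-1/N.$$

*(c) There is a binary prefix code for $S$ whose length has mean at most a constant $C_0\ge1$ and second moment $O(L^3)$.*

**Proof:** (a) Given $U$, the number of selected blocks is $Q=1+\mathrm{Bin}(J-1,U)$. Thus, $\mathbb E[1/Q\mid U]=(1-(1-U)^J)/(JU)$. As $|S|=QN/J$, we have $\mathbb E[1/|S|\mid U]\le\min\{1,1/(NU)\}$. Integrating proves (a).

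(b) The right side is negative for $\theta>1/2$. Otherwise, let $a=\max\{|A|,1/(2\theta)\}\ge1$. The set $A$ meets at most $a$ blocks. Given $U$, it is therefore missed with probability at least $(1-a/J)(1-U)^a$. Since $1/J\le U^{3/2}+1/N$,
$$\mathbb P[S\cap A=\emptyset]\ge\frac1{a+1}-a\int_0^\infty u^{3/2}e^{-au}du-\frac1N\ge\frac1a-3a^{-3/2}-\frac1N.$$
For either value of $a$, we have $1/a+\theta^2|A|\ge2\theta$ and $3a^{-3/2}\le9\theta^{3/2}$.

(c) Encode $j=\log_2J$ in unary. Then list the selected blocks, using $j$ bits and one continuation bit for each. This takes $(j+1)(Q+1)$ bits, and we keep a shortest description of each set. Since $J\le2U^{-3/2}$, the mean length is at most
$$C_0=\int_0^1\Big(2+\tfrac32\log_2\tfrac1u\Big)\big(2+2u^{-1/2}\big)\,du<\infty.$$
For the second moment, we use $j=O(L)$ and $\mathbb E[(Q+1)^2\mid U]=O(1+(JU)^2)$. The bound $(JU)^2\le\min\{4/U,N^2\}$ gives $\mathbb E[(JU)^2]=O(L)$. ∎

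In the following lemma, we turn Lemma 6(b) into a tradeoff between rate and delay. For relay rates $y_1,\dots,y_N\ge0$, we write $y_S=\max_{j\in S}y_j$.

**Lemma 7.** *Suppose that a random nonempty set $S$ satisfies*
$$\mathbb P[S\cap A=\emptyset]+\theta^2|A|\ge2\theta-\rho(\theta)$$
*for all $A$ and $1/N\le\theta\le1$, where $\rho\ge0$ and $\int_{1/N}^1\rho(\theta)\theta^{-2}d\theta\le\kappa$. For $\beta>0$ and $p\ge0$, let $\theta_1=\max\{\beta p,1/N\}$. Then,*
$$\mathbb E\Big[\frac1{y_S+p}\Big]+\beta^2\sum_jy_j\ge\beta\Big(2\ln\frac1{\theta_1}-\kappa\Big).$$
*For the set in Lemma 6, we may take $\kappa=19$.*

**Proof:** We may assume $\theta_1\le1$. Let $A_z=\{j:y_j>z\}$. The left side equals
$$\int_0^\infty\Big(\frac{\mathbb P[S\cap A_z=\emptyset]}{(z+p)^2}+\beta^2|A_z|\Big)dz.$$
Substitute $\theta=\beta(z+p)$ and keep only the range $\theta_1\le\theta\le1$. The result is at least $\beta\int_{\theta_1}^1(2\theta-\rho(\theta))\theta^{-2}d\theta$, which proves the inequality. For $\rho(\theta)=9\theta^{3/2}+1/N$, the integral defining $\kappa$ is at most $18+1$. ∎

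We now connect many copies of the building block.

**Theorem 3.** *Let $h=\lfloor N/L\rfloor$ and $d\ge2^{3C_0h}$. There is an acyclic system of depth $2h+1$ with one file, $d$ users, unit weights and node budgets, such that:*

*(a) A feasible Poisson schedule has total freshness at least $\frac de(1-O(1/L))$.*

*(b) For every $B\ge1$, every tree policy that uses at most $B$ times the budgets has total freshness at most $\frac{Bd}{eL}(1+O(1/L))$.*

**Proof:** Let $\lambda=1$. The source is the *hub* at level $0$. Each hub at a level $t<h$ feeds its own $N$ relays. For each possible value of $S$, it has a child hub at level $t+1$, with links from the relays in $S$. Thus, the hubs at level $h$ are indexed by sequences $\mathbf S=(S_1,\dots,S_h)$.

Let $\pi(\mathbf S)$ be the probability of this sequence under independent draws. We attach $\lfloor d\pi(\mathbf S)\rfloor$ users to hub $\mathbf S$. The leftover users are attached to the source and have budget zero. Each relay has budget $1$. All remaining budgets are finite and sufficiently large.

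(a) Use rate $1$ on each link into a relay. As the rates into the hubs and their users grow, Lemma 1 shows that the freshness of a user at $\mathbf S$ tends to $\prod_t|S_t|/(|S_t|+1)$. By Jensen's inequality and Lemma 6(a), the average of this product under $\pi$ is at least
$$\exp\big(-h\,\mathbb E[1/|S|]\big)\ge e^{-1-1/L}.$$

It remains to account for rounding. By Lemma 6(c) and Chebyshev's inequality, the total code length of $\mathbf S$ exceeds $2C_0h$ with probability $O(L^3/h)$. By Kraft's inequality, at most $2^{2C_0h}$ sequences have total length at most $2C_0h$. Hence, the number of leftover users is at most
$$2^{2C_0h}+O(dL^3/h)=O(d/L).$$
This proves (a).

(b) Fix a Poisson tree, and draw $S_1,\dots,S_h$ independently. Let $y^{(t)}$ be the vector of rates from hub $(S_1,\dots,S_{t-1})$ to its relays, and define
$$Y_t=\sum_jy^{(t)}_j,\qquad f_t=\frac{y^{(t)}_{S_t}}{y^{(t)}_{S_t}+1}.$$
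By (1), the total freshness is at most $d\,\mathbb E[f_1\cdots f_h]$.

At level $t$, put $p=h/t\ge1$ and
$$u_t=h\,\mathbb E\Big[\frac1{y^{(t)}_{S_t}+p}\,\Big|\,S_1,\dots,S_{t-1}\Big].$$
Bernoulli's inequality gives $(y/(y+1))^p\le1-p/(y+p)$. Thus, the conditional mean of $f_t^{\,p}$ is at most $e^{-u_t/t}$. Let $G_0=1$ and $G_t=(f_1\cdots f_t)^{h/t}$. By the weighted arithmetic–geometric mean inequality,
$$\mathbb E[G_t\mid S_1,\dots,S_{t-1}]\le G_{t-1}^{(t-1)/t}\,(e^{-u_t})^{1/t}\le\frac{t-1}{t}G_{t-1}+\frac1te^{-u_t}.$$
Multiplying by $t$, taking expectations and summing, we obtain
$$\mathbb E[f_1\cdots f_h]\le\frac1h\sum_{t=1}^h\mathbb E[e^{-u_t}].\tag{12}$$

Let $c_t=Y_t/(hL^2)+L^{-2}$. We claim that, whenever $p\le L^2$,
$$e^{-u_t}\le\frac{c_t}{e}\Big(1+\frac{4\ln p+50}{L}\Big).\tag{13}$$
Put $v=1/c_t\le L^2$. If $v\le1/3$, the right side of (13) exceeds $1$. Otherwise, we apply Lemma 7 with $\beta=v/(hL)$. Since $hL\ge N/2$, we have $\theta_1\le3vp/N$. Also, $h\beta^2Y_t\le v$. Therefore,
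$$u_t\ge v(1-\xi),\qquad\text{where }\ \xi=\frac{2\ln(3vp)+19}{L}.$$
For large $N$, we have $0<\xi\le1/2$. If $v\ge6$, then $u_t\ge v/2\ge1+\ln v$, which gives (13). If $v<6$, then
$$e^{-u_t}\le\frac1{eu_t}\le\frac{1+2\xi}{ev},$$
and $2\xi\le(4\ln p+50)/L$. This proves the claim.

We now also average over the trees of the policy, independently of $\mathbf S$. The relay budgets give $\mathbb E[Y_t]\le BN$, so $\mathbb E[c_t]\le\frac BL(1+O(1/L))$. The levels with $h/t>L^2$ contribute at most $L^{-2}$ to (12). For the other levels, we use (13) and $\frac1h\sum_{t=1}^h\ln(h/t)\le1$. Thus, the right side of (12) is at most $\frac B{eL}(1+O(1/L))$. ∎

With $B=1$, the gain in this system is at least $L-O(1)$. Given $d$, choose the largest power of two $N$ with $3C_0N/\ln N\le\log_2d$. Then $N/\ln N=\Theta(\ln d)$, and so
$$L=\ln\ln d+\ln\ln\ln d+O(1).$$
This completes the proof of (3). Given $m$, choose instead the largest power of two $N$ with $2h+1\le m$. Then $L=\ln m+\ln\ln m+O(1)$, which completes the proof of (4).

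In the next section, we use the same tools for version age.

## VI. Multipath Gain for Version Age

**Theorem 4.** *For every $d$, we have $\Gamma_\Delta(d)\le\frac12\ln d+\frac52$. For all sufficiently large $d$, we have $\Gamma_\Delta(d)\ge\frac12\ln d-29$.*

**Proof:** *Upper bound.* Fix a schedule with finite total age, and let $\lambda=1$. Let $d_\ell$ be the number of users whose shortest paths contain $\ell$. On $\mathcal T$, choose
$$X_\ell=x_\ell\sqrt{d_\ell}\big/\mathbb E_\ell\big[\sqrt{d_\ell}\big],$$
so that $\mathbb E[X_\ell]\le x_\ell$. By (1), the expected total age is $\sum_\ell\mathbb E\big[\mathbb E_\ell[\sqrt{d_\ell}]^2\big]/x_\ell$.

Let $b_j=\sqrt j-\sqrt{j-1}$. Since $b_j^2\le1/(4(j-1))$ for $j\ge2$, we have $\sum_{j\le d}b_j^2\le\frac14\ln d+\frac54$. The Cauchy–Schwarz inequality and Lemma 2(a) give
$$\mathbb E_\ell\big[\sqrt{d_\ell}\big]^2=\Big(\sum_{j=1}^db_j\,\mathbb P_\ell[d_\ell\ge j]\Big)^2\le\Big(\tfrac12\ln d+\tfrac52\Big)x_\ell\,\mathbb E_\ell[\tau_\ell d_\ell].$$
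As $\sum_\ell\tau_\ell d_\ell=\sum_kT_k$, the total age grows by at most the stated factor. We apply this to every schedule of a policy.

*Lower bound.* Choose a power of two $N$ with $N^2\le d<4N^2$. Draw independent copies $S_1,\dots,S_d$ of the set in Lemma 6. Let $q(A)=\mathbb P[S\cap A=\emptyset]$, and let $\hat q(A)$ be the fraction of the sampled sets that miss $A$.

For $|A|=a\ge1$, put $\zeta_a=3\sqrt{aN}$. By the Chernoff bound, the inequality
$$\hat q(A)\ge q(A)-\sqrt{2q(A)\zeta_a/d}\tag{14}$$
fails with probability at most $e^{-\zeta_a}$. Since $\ln(4ez)\le3\sqrt z$ for $z\ge1$, we have $\binom Nae^{-\zeta_a}\le4^{-a}$. Thus, (14) holds for all $A$ with probability at least $2/3$, the empty set being trivial. By Chebyshev's inequality and Lemma 6(a),
$$\frac1d\sum_{k=1}^d\frac1{|S_k|}\le\frac{L+2}{N}\tag{15}$$
fails with probability at most $(L+1)/N$. We fix a sample that satisfies (14) and (15).

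Let $1/N\le\theta\le1$ and $\eta=(N\theta)^{-3/4}\le1$. If $a\le2/\theta$, then $\zeta_a/d\le3\sqrt2\,\theta\eta^2$, and so
$$\sqrt{2q(A)\zeta_a/d}\le\eta q(A)+\frac{\zeta_a}{2\eta d}\le\eta q(A)+3\theta\eta.$$
With Lemma 6(b), this yields
$$\hat q(A)+\theta^2|A|\ge2\theta-9\theta^{3/2}-1/N-5\theta(N\theta)^{-3/4}.$$
The same inequality is immediate if $a>2/\theta$. The last term adds at most $20/3$ to the integral in Lemma 7. Hence, that lemma applies to the empirical distribution with $\kappa=26$.

Now, let the source feed $N$ relays with budget $1$ each. Connect user $k$ to the relays in $S_k$, and let $\lambda=1$. As the users' budgets grow, Poisson updates on all links give an average age that tends to the left side of (15).

On a Poisson tree with relay rates $y$, user $k$ has age at least $1/y_{S_k}$. We apply Lemma 7 with $p=0$ and $\beta=(L-13)/N$, and average over the mixture. Every feasible tree policy then has average age at least
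$$\beta(2L-26)-\beta^2N=(L-13)^2/N.$$
Thus, $\Gamma_\Delta(d)\ge(L-13)^2/(L+2)\ge L-28\ge\frac12\ln d-29$. ∎

This proves (5), and completes the proof of Theorem 1.

## VII. Numerical Examples

In this section, we give three examples, each with $\lambda=1$.

In example 1, we evaluate the upper bounds. Lemma 3 bounds the freshness gain by $B(1-e^{-B})^{-m}$ for every $B\ge1$. Taking $B=1.25$, $3.6$ and $6.5$ gives gains below $2.5$, $4.8$ and $7.6$ for depths $2$, $10$ and $100$, with any number of users. Theorem 2 with $\epsilon=0.02$ gives a gain below $50$ for up to $10^9$ users, at any depth. We have not optimized the constant $41$.

In example 2, we show that time sharing is needed for a multiplicative guarantee. Consider one file and one user with a very large budget, behind $N$ parallel relays with budget $1/N$ each. Poisson updates through all relays give freshness close to $1/2$. One fixed Poisson tree gives at most $1/(N+1)$.

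In example 3, we show that the independence of the links is needed. Consider a line of $m$ links with unit budgets. If a common Poisson clock triggers the links in rapid succession, the freshness is close to $1/2$. With independent Poisson links of rates $X_\ell$, (1) gives freshness at most $1/\sum_\ell X_\ell^{-1}\le\sum_\ell X_\ell/m^2$. Thus, every tree policy has freshness at most $1/m$.

## VIII. Conclusion and Future Directions

In this paper, we compared independent stationary updating on arbitrary directed cache networks with time sharing among Poisson trees, under the same linear budgets. We showed that the worst-case gain is $\ln\ln d+\ln\ln\ln d+O(1)$ for binary freshness and $\frac12\ln d+O(1)$ for total version age. In this model, optimizing the product formula of [1] over tree policies therefore determines the optimal freshness of every network within a doubly logarithmic factor.

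Our results do not give an efficient algorithm for the best tree policy, and the approximability of that problem is a natural future direction. Another direction is to find the exact gain for a small number of users. One can also consider limited cache storage, or links that are only partially synchronized.
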